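# Online Decoding of Finite-State Hidden Markov Models with Bounded Mean Latency and Bounded Total Excess Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The most accurate labels for a hidden Markov model are computed from the whole input. An online decoder must commit earlier, and is usually understood to pay for this in accuracy. Existing analyses of smoothing assume a mixing condition, and use a lag that grows without bound as the permitted loss shrinks.

We show that this tradeoff ends at a finite mean latency. Consider any known hidden Markov model with finitely many states, and any per-position loss with finitely many labels. We give an online decoder whose expected excess loss over the optimal offline decoder, *summed over an infinite stream* drawn from the model, is at most any prescribed $\delta>0$. After $O(\log(1/\delta))$ steps its latency has exponential tails, with constants that depend on the model but not on $\delta$. The emissions are arbitrary, and no positivity, mixing or irreducibility is assumed. In contrast, any fixed window can cost a linear number of errors, even with two states. For irreducible chains with a fully supported initial law, we also determine exactly when $\delta=0$ can be achieved.

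## 1. Introduction

Hidden Markov models (HMMs) are a standard tool for labeling the positions of a sequence (Rabiner, 1989). The Viterbi algorithm finds the most probable state path. The forward-backward algorithm finds the most probable state at each position, and so minimizes the expected number of wrong labels. Both read the input to its end before answering.

A monitor watching a stream of transactions cannot do this. It has to label each event soon after it happens, although later events may change the best explanation. Narasimhan et al. (2006) proposed that the decoder choose its waiting time from the data. On an extraction task, their decoders came within 0.1 percent of Viterbi while looking ahead fewer than three tokens on average, far outperforming fixed windows. Their analysis concerns one label at a time and assumes that uncertainty decreases monotonically. It leaves open the question their experiment raises: how much latency does offline accuracy require?

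One line of research tries to reproduce the Viterbi path. Šrámek et al. (2007) proved geometric tails for the merging time of survivor paths in symmetric two-state models. Lember and Koloydenko (2010) and Lember and Sova (2020) gave sufficient conditions for an infinite Viterbi path to exist, and the latter gave an HMM in which it does not. Garg and Pichkhadze (2019) obtained approximation ratios for the path score under a fixed latency.

A second line studies posterior marginals. Exponential forgetting is known under conditions on the zero pattern of the model (Lember & Sova, 2021), and adaptive-lag smoothers have been analyzed under strong mixing (Alenlöv & Olsson, 2019). Such estimates lead to lags of order $\log(1/\varepsilon)$ for a tolerance $\varepsilon$ *per position*. Closest to our approach are Hayes et al. (1982). They observed, for pulse amplitude modulation, that optimal symbol-by-symbol decisions can become final before the input ends. We know of no latency bound for this phenomenon in general models.

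In this paper we prove that a constant mean latency always suffices. For every finite-state HMM, an explicit online decoder has total expected excess loss at most $\delta$ on an infinite stream, and its long-run latency bound does not depend on $\delta$ (Theorem 1). In particular, on streams of any length it makes at most $\delta$ more label errors in expectation than offline Viterbi. We then characterize the irreducible models that can be decoded with no loss at all (Theorem 2), and treat finite-alphabet conditional random fields.

Throughout, the model is known and arithmetic is exact. The loss is per position, so the emitted labels need not form a legal path, just as in forward-backward decoding.

## 2. Preliminaries and Notation

Let $S$ be a set of $k$ states, and let $(\mathcal Y,\nu)$ be a $\sigma$-finite observation space. A model assigns to each $y$, measurably, a nonnegative $k\times k$ matrix $M(y)$ such that $P=\int M\,d\nu$ is stochastic. The state $X_0$ has law $\mu$. Given the past and $X_{t-1}=i$, the pair $(X_t,Y_t)$ has density $M(y)(i,j)$ at $(j,y)$. The usual HMM with emission densities $g_j$ has $M(y)(i,j)=P(i,j)g_j(y)$.

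For a word $w=y_1\cdots y_n$, possibly empty, put $M_w=M(y_1)\cdots M(y_n)$. For $B\subseteq S$, put
$$B\cdot w=\{j: M_w(i,j)>0\text{ for some }i\in B\}.$$
Let $\mathbb P_i$ be the law of the stream $\mathbf Y=Y_{1:\infty}$ when $X_0=i$. For any row vector $v$, let $\mathbb P_v=\sum_i v(i)\mathbb P_i$. Its density on words is $vM_w\mathbf 1$.

A word $w'$ of the same length as $w$ is an **$\eta$-copy** of $w$ if $e^{-\eta}M_w\le M_{w'}\le e^{\eta}M_w$ entrywise. The matrices with a given zero pattern form a separable space under this notion of distance. We may therefore delete a null set from $\mathcal Y$ so that, for every $\eta>0$, the $\eta$-copies of every word have positive measure. For a finite alphabet, the reader may replace copies of $w$ by $w$ itself.

Define
$$V=\operatorname{span}\{M_w\mathbf 1: w\text{ a word}\},\qquad V_+=\{b\in V:b\ge 0\}.$$
Every $M_w$ maps $V$ into $V$ and $V_+$ into $V_+$. The space $V$ is the one used to test equivalence of probabilistic automata (Tzeng, 1992), and is found by linear algebra from a basis of $\operatorname{span}\{M(y)\}$. If $vM_w\mathbf 1\ne0$, then the same holds for all close enough copies of $w$. Hence
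$$\mathbb P_v=0\iff v\text{ vanishes on }V.\tag{1}$$

### 2.1. Offline and Online Decoders

Let $A$ be a finite set of labels and $\ell:S\times A\to[0,1]$ a loss. The **0–1 loss** has $A=S$ and $\ell(i,a)=1_{\{i\ne a\}}$.

An online decoder emits $\hat a_t$ at a stopping time $T_t\ge t$, using only $Y_{1:T_t}$. Labels are emitted in order, so $T_1\le T_2\le\cdots$. The **latency** at position $t$ is $D_t=T_t-t$, and the **excess loss** is
$$\Delta_t=\mathbb E[\ell(X_t,\hat a_t)\mid\mathbf Y]-\min_{a\in A}\mathbb E[\ell(X_t,a)\mid\mathbf Y].$$
Thus $\Delta_t=0$ means that a decoder seeing the entire infinite stream could not have chosen better.

We write $f_t$ for the row vector $\mathbb P(X_t=\cdot\mid Y_{1:t})$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $M$, $\nu$ and $|A|$. Their values may change from line to line.

## 3. Latency and Accuracy

We first show what a fixed window loses. We then describe a lossless stopping test, which may never fire. A small amount of pruning repairs it in every model.

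### 3.1. Fixed Windows

Let $X_t\in\{-1,1\}$ be a stationary symmetric chain with $\mathbb E X_tX_{t+1}=\theta\in(0,1)$. Each state is erased independently with probability $q\in(0,1)$, and is otherwise observed exactly. Use the 0–1 loss.

**Proposition 1.** *In this model, a decoder whose latency never exceeds $L$ has*
$$\mathbb E\Delta_t\ge\tfrac12(1-q)(1-\theta)(q^2\theta)^{L+1}\qquad\text{for all }t>L+1.$$
*Any decoder with $\mathbb E\Delta_t\to0$ has $\liminf_t\mathbb P(D_t>L)\ge q^{2L+2}$ for every $L$.*

*Proof.* Let $E$ be the event that positions $t-L-1,\dots,t+L$ are all erased. It has probability $q^{2L+2}$. On $E$, the mean $m=\mathbb E[X_t\mid Y_{1:t+L}]$ satisfies $|m|\le\theta^{L+2}$.

Suppose the label $a$ has been emitted by time $t+L$. Switching it to $-a$ whenever $Y_{t+L+1}=-a$ would lower the conditional error probability by $(1-q)(\theta^{L+1}-am)/2$. Therefore
$$\mathbb E\Delta_t\ge\tfrac12(1-q)(1-\theta)\theta^{L+1}\,\mathbb P(E\cap\{D_t\le L\}),$$
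which gives both claims. □

So every fixed window loses a linear number of labels here, and exponential latency tails are the best one can hope for. Moreover, vanishing excess loss forces a long-run mean latency of at least $q^2/(1-q^2)$. This diverges as $q\to1$ with the transition matrix held fixed. No bound in terms of the mixing rate alone can therefore settle our question.

### 3.2. A Lossless Test

Let $\Lambda_a$ be the diagonal matrix with entries $\ell(i,a)$. At time $T$, the comparison of labels $a$ and $a'$ for position $t$ is summarized by
$$v=f_t(\Lambda_{a'}-\Lambda_a)M_{Y_{t+1:T}}.$$
If the stream continues with $w$, then $a$ is at least as good as $a'$ exactly when $vM_w\mathbf 1\ge0$.

The simplest test asks that every entry of $v$ be nonnegative. This is in the spirit of the merges of Hayes et al. (1982) and the back-pointer pruning of Narasimhan et al. (2006). Ties can defeat it. In the example above with $q=1$, the vector $v$ is always a nonzero multiple of $(1,-1)$, although there is nothing to wait for.

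We use a weaker requirement. Write $v\succeq0$ if $vb\ge0$ for all $b\in V_+$. This is checked by a linear program in $k$ variables, and it still implies $vM_w\mathbf 1\ge0$ for every $w$. Call $v$ **settled** if $v\succeq0$ or $-v\succeq0$. A settled vector stays settled when multiplied by any $M_w$.

No lossless test can work for all models. Let $X_t=-X_{t-1}$ with a uniform start, and let $Y_t$ be $X_t$ flipped independently with probability $q\in(0,\frac12)$. The offline decoder is never wrong. After $T$ observations, however, each phase has posterior probability at least $\frac12(q/(1-q))^T$. A decoder with $\mathbb P(T_1\le T)\ge\frac12$ therefore has
$$\mathbb E\Delta_1\ge\tfrac14\big(q/(1-q)\big)^T.\tag{2}$$
In general, then, we must allow a positive total loss $\delta$ and an initial wait of order $\log(1/\delta)$. We now show that nothing more is needed.

### 3.3. Testing with Probabilistic Pruning

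Set
$$\varepsilon_s=\frac{\delta}{2ks^3},\qquad U_s=\{j:f_s(j)\ge\varepsilon_s\},$$
and let $\Pi_s$ be the diagonal projection onto $U_s$. For $t\le s\le T$, define
$$h^a_{t,s,T}=f_t\Lambda_a\,M_{Y_{t+1:s}}\,\Pi_s\,M_{Y_{s+1:T}}.$$
This is the loss vector of label $a$ at position $t$, with the unlikely states removed once, at time $s$. The algorithm in Figure 1 decides position $t$ as soon as, for some $s$, one label passes the test against all others. With $\delta=0$ nothing is removed.

```
for T = 1, 2, ... do
    read Y_T; compute f_T and Π_T
    multiply every stored vector on the right by M(Y_T)
    store g[T,a] ← f_T Λ_a for each label a
    for each undecided position t ≤ T do
        store h[t,T,a] ← g[t,a] Π_T for each label a
        if some s in [t,T] and some a satisfy
                h[t,s,a'] − h[t,s,a] ⪰ 0 for all a' then
            decide a for position t; discard its vectors
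    emit decided labels in order, up to the first undecided position
```
*Figure 1.* The online decoder.

**Theorem 1.** *For every finite-state model and finite label set there are $C,c>0$ with the following property. For every initial law $\mu$, every loss $\ell$ with values in $[0,1]$ and every $\delta\in(0,1)$, the algorithm in Figure 1, run on a stream drawn from the model, satisfies*

*(a) $\displaystyle\sum_{t=1}^\infty\mathbb E\Delta_t\le\delta$;*

*(b) $\mathbb P(D_t>L)\le Ce^{-cL}$ whenever $t+L\ge C\ln(1/\delta)$.*

By (b), the expected average latency of the first $n$ labels is $O(1+\ln^2(1/\delta)/n)$. With $Q$ positions pending, a step solves at most $|A|^2Q^2$ linear programs and stores $O(k|A|Q^2)$ reals. After the initial period $Q$ has exponential tails, so both quantities have bounded expectation.

Part (b), proved below, shows that every position is decided almost surely. Given this, part (a) is short.

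*Proof of (a).* For $t\le s\le T\le n$,
$$\frac{(h^{a'}_{t,s,T}-h^a_{t,s,T})M_{Y_{T+1:n}}\mathbf 1}{f_tM_{Y_{t+1:n}}\mathbf 1}
=\mathbb E\big[(\ell(X_t,a')-\ell(X_t,a))1_{\{X_s\in U_s\}}\,\big|\,Y_{1:n}\big].$$
If $a$ is decided at time $T$ using $s$, this is nonnegative for all $a'$ and all $n\ge T$. Letting $n\to\infty$ gives
$$\Delta_t\le\mathbb P(X_s\notin U_s\mid\mathbf Y).\tag{3}$$
The index $s\ge t$ is random, so we bound the right side by its sum over all $s\ge t$. Since $\mathbb P(X_s\notin U_s)\le k\varepsilon_s$, we obtain
$$\sum_t\mathbb E\Delta_t\le\sum_s sk\varepsilon_s\le\delta.\qquad\square$$

If the stream ends at time $n$, give the undecided positions their forward-backward labels. The same proof, conditioned on $Y_{1:n}$, bounds the expected excess over every offline decoder by $\delta$. This includes Viterbi.

The proof of (b) has two parts. We identify *coherent* sets of states, on which every comparison settles quickly however close it is to a tie. We then show that $f_s$ concentrates on one coherent set. These sets appear only in the analysis; the algorithm does not compute them.

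#### 3.3.1. Distinguishable States

Write $i\perp j$ if $\mathbb P_i$ and $\mathbb P_j$ are mutually singular. Write $B\perp B'$ if this holds for all $i\in B$ and $j\in B'$. For finite alphabets, exponential separation of singular HMMs is due to Kiefer and Sistla (2016). We prove the form we need.

**Lemma 1.** *Suppose $B\perp B'$.*

*(i) $B\cdot w\perp B'\cdot w$ for every word $w$.*

*(ii) For distributions $p$ on $B$ and $p'$ on $B'$,*
$$H_n(p,p'):=\int\sqrt{(pM_w\mathbf 1)(p'M_w\mathbf 1)}\;d\nu^n(w)\le Ce^{-cn}.$$

*Proof.* Suppose $M_w(i,i')$ and $M_w(j,j')$ are positive, and let $\omega$ be the restriction of $\nu^{|w|}$ to the 1-copies of $w$. Then $\mathbb P_i$ and $\mathbb P_j$ dominate positive multiples of $\omega\otimes\mathbb P_{i'}$ and $\omega\otimes\mathbb P_{j'}$. So $i\perp j$ implies $i'\perp j'$, which is (i).

For singular laws, the Hellinger affinity of the first $n$ coordinates tends to zero. Also $H_n(p,p')\le k\max_{i\perp j}H_n(i,j)$. Hence there is an $m$ with $H_m(p,p')\le\frac12$ for all pairs with singular supports. Conditioning on the first $n$ symbols and using (i) gives $H_{n+m}\le H_n/2$. □

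Each closed communicating class of $P$ has a stationary observation law, which is ergodic. A **family** is the union of all closed classes sharing one such law. Distinct ergodic laws are singular, and $\mathbb P_i$ is absolutely continuous with respect to the stationary law of the class of $i$. So distinct families satisfy $G\perp G'$.

Suppose $G\cdot w\ne\emptyset$. Applying (1) to the difference of two stationary distributions shows that every closed class in $G$ has a state that can emit $w$. This gives the following fact.

**Recurrence.** *If $G\cdot w\neq\emptyset$ and $\eta>0$, then from any state of $G$ the waiting time for an $\eta$-copy of $w$ has exponential tails. In particular, such copies occur infinitely often almost surely.*

#### 3.3.2. Strands and Bundles

Within a family, the paths compatible with the observations split into finitely many strands that never exchange mass. The next lemma is a version of the theory of transition classes in symbolic dynamics (Allahbakhshi & Quas, 2013; Allahbakhshi et al., 2015). We give a direct proof that covers unions of closed classes.

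**Lemma 2.** *For each family $G$ there are a nonempty word $z$, disjoint sets $I_1,\dots,I_r\subseteq G$ and disjoint sets $J_1,\dots,J_r\subseteq G$, with $r\ge1$ and $I_\alpha\cap J_\alpha\ne\emptyset$ for each $\alpha$, such that:*

*(i) the support of $M_z$ on $G$ is $\bigcup_\alpha I_\alpha\times J_\alpha$;*

*(ii) for every $w$, either all the sets $J_\alpha\cdot wz$ are empty, or $J_\alpha\cdot wz=J_{\pi(\alpha)}$ for a permutation $\pi$;*

*(iii) if $J_\alpha\cdot w\neq\emptyset$ for one $\alpha$, then this holds for all $\alpha$.*

*Proof.* View the supports on $G$ of nonempty words as relations. They form a finite semigroup. Some element has a loop, so there is a nonzero idempotent.

The *cores* of an idempotent $e$ are the classes of mutually related states among those with $(i,i)\in e$. Every pair in $e$ factors through a core, because a long $e$-path repeats a state. Choose $z$ so that its support $e$ is a nonzero idempotent with the fewest cores, say $r$. Choose representatives $c_1,\dots,c_r$ of the cores, and put
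$$I_\alpha=\{i:(i,c_\alpha)\in e\},\qquad J_\alpha=\{j:(c_\alpha,j)\in e\}.$$
Then (i) holds, and $c_\alpha\in I_\alpha\cap J_\alpha$.

For a word $w$, let $\rho_w=\{(\alpha,\beta):c_\beta\in\{c_\alpha\}\cdot zwz\}$. Factoring through cores shows that $zwz$ has support $\bigcup_{(\alpha,\beta)\in\rho_w}I_\alpha\times J_\beta$, and that
$$J_\alpha\cdot wz=\bigcup_{\beta:(\alpha,\beta)\in\rho_w}J_\beta,\qquad \rho_{wzw'}=\rho_w\rho_{w'}.$$
So the relations $\rho_w$ form a semigroup $\Gamma$. It has two properties.

First, if $(\alpha,\beta)$ lies in some element of $\Gamma$, then so does $(\beta,\alpha)$. This holds because all states of $G$ are recurrent.

Second, every nonzero idempotent $\rho_w$ is reflexive and antisymmetric. Indeed, the support $e'$ of $zwz$ is then a nonzero idempotent with $e'=e'e=ee'=e'ee'$. Hence each core of $e'$ contains some $c_\alpha$. There are at least $r$ cores, so the $c_\alpha$ lie in $r$ distinct cores of $e'$. Since $\rho_w$ is the restriction of $e'$ to these states, the property follows.

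Now suppose that, in a product $\rho\rho'$ of elements of $\Gamma$, a pair $(\alpha,\alpha')$ has two distinct midpoints $\beta,\beta'$. Take $\rho''\in\Gamma$ containing $(\alpha',\alpha)$. Then $\rho'\rho''\rho$ contains $\{\beta,\beta'\}^2$, and so does its idempotent power. This contradicts antisymmetry. Composition in $\Gamma$ therefore agrees with ordinary multiplication of 0–1 matrices.

Let $\rho\in\Gamma$ be nonzero. By the first property, some $\rho\rho'$ has a loop. By the second, the idempotent power of $\rho\rho'$ has trace $r$, so it is the identity matrix. Thus $\rho$ has a nonnegative integer inverse, and is a permutation matrix. This proves (ii).

If $J_\alpha\cdot w\neq\emptyset$, extend $w$ by a word leading back to $c_\alpha$ and apply (ii). This proves (iii).

Finally, if $j\in J_\alpha\cap J_\beta$, a word $w$ leading from $j$ to $c_\alpha$ has $(\alpha,\alpha),(\beta,\alpha)\in\rho_w$. If $i\in I_\alpha\cap I_\beta$, a word $w$ leading from $c_\alpha$ to $i$ has $(\alpha,\alpha),(\alpha,\beta)\in\rho_w$. In both cases $\alpha=\beta$. □

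Call the indices $\alpha$ **strands**. Two strands are **linked** unless $J_\alpha\perp J_\beta$; each strand is linked to itself. A **bundle** is a connected component of this relation. For a bundle $K$, write $I_K$ and $J_K$ for the unions over its strands. Distinct bundles satisfy $J_K\perp J_{K'}$.

By Lemma 1(i), each permutation in Lemma 2(ii) maps unlinked pairs to unlinked pairs. It is a bijection of a finite set of pairs, so it also maps linked pairs to linked pairs. Hence it permutes the bundles.

Call $B\subseteq G$ **coherent** if, for every $w$, the set $B\cdot wz$ is contained in a single $J_K$. Each $J_K$ is coherent. If $B$ is coherent, so are its subsets and its images $B\cdot w$.

We record one consequence of Lemma 2(i). There is a $\kappa>0$ such that, if a distribution $p$ on $G$ is obtained by filtering through a word that ends in a 1-copy of $z$, starting from a distribution on $G$, then
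$$p(j)\ge\kappa\,p(J_\alpha)\qquad\text{for all }\alpha\text{ and all }j\in J_\alpha.\tag{4}$$

#### 3.3.3. Settling a Comparison

Call nonnegative row vectors $p,p'$ **$\eta$-close** if, for some $\lambda>0$,
$$e^{-\eta}\lambda\,pb\le p'b\le e^{\eta}\lambda\,pb\qquad\text{for all }b\in V_+.$$
Closeness is preserved under multiplication by $M_w$, and the parameters add along chains. Vectors with disjoint supports can be close, because only vectors $b\in V$ are tested.

**Lemma 3.** *For every family $G$ and every $\eta>0$ there is a word $u$ with support $\bigcup_\alpha I_\alpha\times J_{\pi(\alpha)}$ on $G$, for some permutation $\pi$, such that for each bundle $K$ the rows of $M_u$ indexed by $I_K$ are pairwise $\eta$-close.*

*Proof.* Let $p,p'$ be distributions with supports exactly $J_\alpha,J_\beta$, where $\alpha$ and $\beta$ are linked. We first find a word $w$, ending in a copy of $z$, for which $pM_w$ and $p'M_w$ are nonzero and as close as desired. The argument is a form of merging of opinions (Blackwell & Dubins, 1962).

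Choose $m$ so that words of length at most $m$ span $V$. The seminorm
$$\|x\|=\int|xM_w\mathbf 1|\,d\nu^m(w)$$
is zero exactly when $x$ vanishes on $V$.

Draw the stream from $(\mathbb P_p+\mathbb P_{p'})/2$. Let $\xi_n$ be the posterior probability of the first component, and let $p_n,p'_n$ be the filters started from $p,p'$. Bayes' rule gives, when $0<\xi_n<1$,
$$\mathbb E\big[|\xi_{n+m}-\xi_n|\,\big|\,Y_{1:n}\big]=\xi_n(1-\xi_n)\,\|p_n-p'_n\|.$$
Since $\xi_n$ is a martingale in $[0,1]$, we have $\sum_n\mathbb E(\xi_{n+m}-\xi_n)^2\le m$. So the left side tends to zero almost surely. The two laws are not singular, so $\xi_\infty\in(0,1)$ with positive probability. On that event $\|p_n-p'_n\|\to0$.

By recurrence, a 1-copy of $z$ ends at infinitely many times $n$. At such a time each of $p_n,p'_n$ is supported on one set $J_\gamma$, with entries at least $\kappa$ by (4). Let $W$ be the union of the two supports. On vectors $x$ supported on $W$, the seminorm
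$$\sup\{|xb|:b\in V,\ |b(j)|\le1\text{ for }j\in W\}$$
has the same kernel as $\|x\|$, so it is at most $C\|x\|$. For $b\in V_+$ it follows that
$$|p_nb-p'_nb|\le C\|p_n-p'_n\|\max_{j\in W}b(j)\le\frac C\kappa\|p_n-p'_n\|\,(p_nb+p'_nb).$$
A large enough such $n$ supplies $w$.

Now start with $u=z$, and go through all pairs $(i,i')\in I_\alpha\times I_\beta$ with $\alpha,\beta$ linked. The current rows $i,i'$ of $M_u$ have supports $J_{\pi(\alpha)},J_{\pi(\beta)}$, and these strands are linked. Append a word as above that makes the two rows $(\eta/r)$-close. Lemma 2(ii) preserves the form of the support, and pairs treated earlier stay close. Any two states of $I_K$ are joined by a chain of at most $r$ treated pairs. □

The next lemma is the central step. Its constants do not depend on $v$, so they are unaffected by how nearly tied two labels are. We obtain this by rescaling $v$ and using compactness. A related rescaling shows that self-similar measures give little mass to neighborhoods of hyperplanes (Kleinbock et al., 2004).

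**Lemma 4.** *If a real row vector $v$ is supported on a coherent subset of a family $G$, and $p$ is any distribution on $G$, then*
$$\mathbb P_p\big(vM_{Y_{1:n}}\text{ is not settled}\big)\le Ce^{-cn}.$$

*Proof.* **Step 1: one vector.** Let $K$ be a bundle and $\chi$ the indicator row vector of $J_K$. Suppose $v$ is supported on $J_K$, has $\max_j|v(j)|=1$, and does not vanish on $V$. We claim that, after replacing $v$ by $-v$ if necessary, there are a word $w$ and a $\gamma>0$ with $\chi M_w\ne0$ and
$$vM_wb\ge\gamma\,\chi M_wb\qquad\text{for all }b\in V_+.\tag{5}$$

Under $\mathbb P_\chi/|J_K|$, the ratio
$$Z_n=\frac{vM_{Y_{1:n}}\mathbf 1}{\chi M_{Y_{1:n}}\mathbf 1}$$
is a martingale bounded by 1. By (1) it is not identically zero, so neither is its limit. Up to a change of sign, $Z_\infty>2\gamma$ with positive probability for some $\gamma\in(0,\frac12)$.

Choose $\eta$ with $e^{6\eta}-1\le\gamma/2$, and take $u$ from Lemma 3. By recurrence there is a word $w=w_0u'$, with $u'$ an $\eta$-copy of $u$, such that
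$$vM_w\mathbf 1>2\gamma\,\chi M_w\mathbf 1>0.$$

Consider the states of $J_K\cdot w_0$ whose rows in $M_{u'}$ are nonzero. If such a state lies in $I_\alpha$, then $J_\alpha\subseteq J_K\cdot w_0z$. Hence they all lie in $I_{K'}$ for one bundle $K'$, and their rows are pairwise $3\eta$-close. Apply closeness to both $b$ and $\mathbf 1$. For each $b\in V_+$ we get a $\lambda\ge0$ such that
$$\big|(M_{u'}b)(i)-\lambda(M_{u'}\mathbf 1)(i)\big|\le\tfrac\gamma2\lambda(M_{u'}\mathbf 1)(i)\qquad\text{for all }i\in J_K\cdot w_0.$$
Since $|vM_{w_0}|\le\chi M_{w_0}$ entrywise, this yields
$$vM_wb\ge\tfrac{3\gamma}2\lambda\,\chi M_w\mathbf 1,\qquad \chi M_wb\le(1+\tfrac\gamma2)\lambda\,\chi M_w\mathbf 1.$$
These two inequalities imply (5).

**Step 2: a finite list of words.** Let $v'$ be supported on $J_K$ with $\max_j|v'(j)-v(j)|\le\zeta$, and let $w'$ be a $\zeta$-copy of $w$. Entrywise,
$$|v'M_{w'}-vM_w|\le(\zeta e^\zeta+e^\zeta-1)\,\chi M_w.$$
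For small $\zeta>0$, inequality (5) therefore shows that every such $v'M_{w'}$ is settled.

Among the vectors supported on $J_K$, fix a linear complement of those vanishing on $V$. Its unit sphere in the maximum norm is compact, so finitely many of the neighborhoods just constructed cover it. A vector supported on $J_K$ either vanishes on $V$, in which case it is settled, or agrees on $V$ with a positive multiple of a point of this sphere. Agreement on $V$ persists under multiplication by any $M_{w'}$.

Taking all bundles together, we obtain a finite list of pairs $(w,\zeta)$ with the following property. For every unsettled vector supported on some $J_K$, there is a listed pair such that all $\zeta$-copies of $w$ settle it.

By Lemma 2(iii), each listed $w$ has $J_\alpha\cdot w\ne\emptyset$ for every strand $\alpha$. So there is a $\kappa'>0$ such that, for each listed pair, every $J_\alpha$ has a state from which the next block is a $\zeta$-copy of $w$ with probability at least $\kappa'$.

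**Step 3: iteration.** Let $v$ and $p$ be as in the statement. By recurrence there is a fixed $m_1$ such that, with probability at least $\frac12$, a 1-copy of $z$ is completed within $m_1$ steps. Stop at the first such completion.

By coherence, the current vector is then supported on a single $J_K$. By (4), the conditional law of the current state gives mass at least $\kappa/r$ to every state of some $J_\alpha$. By Step 2, with conditional probability at least $\kappa\kappa'/r$ the vector is settled within $m_2$ further steps, where $m_2$ bounds the lengths of the listed words.

Thus $m_1+m_2$ steps settle the vector with probability at least $\kappa\kappa'/(2r)$, uniformly in $v$ and $p$. After these steps the conditional state law is again on $G$, and the vector is again supported on a coherent set. Repeating the argument proves the lemma. □

#### 3.3.4. The Latency Bound

**Lemma 5.** *For every $s$ there is a coherent set $B_s$, possibly empty and determined by $Y_{1:s}$, such that $\mathbb P(X_s\notin B_s)\le Ce^{-cs}$.*

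*Proof.* Let $n=\lfloor s/3\rfloor$. For each family $G$, look for a 1-copy of its word $z$ inside $Y_{n+1:2n}$. If there is one, let $T_G$ be the time at which the first one ends, and form the sets $J_K\cdot Y_{T_G+1:2n}$ for the bundles $K$ of $G$. Call all these sets *candidates*. There are at most $k$ of them. They are coherent, and pairwise singular by Lemma 1(i) and the singularity of distinct families.

The state $X_{2n}$ lies in a candidate unless $X_n$ is transient or no copy of the word of its family occurs. Both events have probability at most $Ce^{-cn}$.

Condition on $Y_{1:2n}$. For each candidate $B$ with $\lambda_B=f_{2n}(B)>0$, let $p_B$ be the normalized restriction of $f_{2n}$ to $B$. Write $w=Y_{2n+1:s}$. Let $\hat B$ maximize $\lambda_Bp_BM_w\mathbf 1$, and set $B_s=\hat B\cdot w$. If there is no such candidate, set $B_s=\emptyset$.

The conditional probability that $X_{2n}$ lies in a candidate other than $\hat B$ is at most
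$$\sum_{B\ne B'}\int\min\{\lambda_Bp_BM_w\mathbf 1,\ \lambda_{B'}p_{B'}M_w\mathbf 1\}\,d\nu^{s-2n}(w)\le\sum_{B\neq B'}H_{s-2n}(p_B,p_{B'}).$$
This is at most $Ce^{-cs}$ by Lemma 1(ii). Finally, $X_{2n}\in\hat B$ implies $X_s\in B_s$ almost surely. □

*Proof of Theorem 1(b).* Let $\tau_t$ be the time at which position $t$ is decided, and fix $t\le s\le T$. If all the differences $h^{a'}_{t,s,T}-h^a_{t,s,T}$ are settled, then $\succeq$ induces a total preorder on the labels. A least label passes the test, so $\tau_t\le T$.

At time $s$ these differences are determined by $Y_{1:s}$ and supported on $U_s$. If $U_s\subseteq B_s$ and $X_s\in B_s$, then Lemma 4 applies to each of them, conditionally on $Y_{1:s}$ and $X_s$. If $U_s\not\subseteq B_s$, then $f_s(S\setminus B_s)\ge\varepsilon_s$. Markov's inequality and Lemma 5 now give
$$\mathbb P(\tau_t>T)\le\Big(1+\frac{2ks^3}{\delta}\Big)Ce^{-cs}+|A|^2Ce^{-c(T-s)}.\tag{6}$$

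Take $s=\lceil(t+T)/2\rceil$. If $T\ge(4/c)\ln(1/\delta)$, then $1/\delta\le e^{cs/2}$. With new constants, (6) becomes
$$\mathbb P(\tau_t>T)\le Ce^{-c(T-t)}\qquad\text{for all }t\le T.$$
Labels are emitted in order, so $T_t=\max_{t'\le t}\tau_{t'}$. Putting $T=t+L$ gives
$$\mathbb P(D_t>L)\le\sum_{t'\le t}Ce^{-c(t+L-t')}\le\frac{C}{1-e^{-c}}\,e^{-cL}.\qquad\square$$

## 4. Exact Decoding

Theorem 1 bounds the expected loss. For irreducible chains, a variant of the decoder makes the entire infinite output optimal with high probability.

**Corollary 1.** *If $P$ is irreducible, then for every $\delta\in(0,1)$ there is an online decoder with*
$$\mathbb P(\Delta_t=0\text{ for all }t)\ge1-\delta,$$
*and with $\mathbb P(D_t>L)\le Ce^{-cL}$ whenever $t+L\ge C\ln(2/\delta)$.*

*Proof.* Run Figure 1 with $U_s=B_s$ when $s\ge s_0$ and $B_s\ne\emptyset$, and with $U_s=S$ otherwise.

When $B_s\neq\emptyset$, irreducibility implies that the images of the candidates in Lemma 5 cover the support of $f_s$. So $B_s$ is singular to the rest of that support, and the right side of (3) is almost surely 0 or 1. The probability that it equals 1 for some $s$ is at most $\sum_{s\ge s_0}Ce^{-cs}$. This is at most $\delta$ for some $s_0=O(\ln(2/\delta))$.

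For $s\ge s_0$, inequality (6) holds without the term $2ks^3/\delta$. The latency bound follows as before. □

By (2), the failure probability cannot always be removed. The next theorem says when it can. It also shows that whenever exact online decoding is possible at all, it is possible with exponential tails.

**Theorem 2.** *Let $P$ be irreducible and let $\mu$ have full support. The following are equivalent.*

*(a) For the 0–1 loss, some online decoder with almost surely finite latencies has $\Delta_t=0$ almost surely for all $t$.*

*(b) Whenever $i\perp j$, $\mathbb P_i$-almost every stream has a prefix $w$ with $\{j\}\cdot w=\emptyset$.*

*(c) For every finite label set and loss, the algorithm in Figure 1 with $\delta=0$ has $\Delta_t=0$ almost surely and $\mathbb P(D_t>L)\le Ce^{-cL}$, for all $t$ and $L$.*

*Proof.* Here $S$ is the only family. We show that all three statements hold if there is one bundle, and that all fail otherwise.

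Suppose there is one bundle. Then $S$ is coherent, so Lemma 4 applies with $s=t$. Together with (3) and the sum over $t'\le t$ used above, this gives (c), and hence (a).

For (b), let $i\perp j$ and take $u$ from Lemma 3 with $\eta=1$. Under $\mathbb P_i$, some prefix $w$ almost surely ends in a 1-copy $u'$ of $u$ and has $\{i\}\cdot w\ne\emptyset$. Suppose also that $\{j\}\cdot w\ne\emptyset$. Then each of these two sets contains the support of a nonzero row of $M_{u'}$. Any two such rows are close. Testing closeness on the vectors $M_{w'}\mathbf 1$ shows that their laws on streams dominate each other up to constants. So the two sets are not singular, contrary to Lemma 1(i).

Now suppose there are at least two bundles. Take $i\in I_\alpha\cap J_\alpha$ and $j\in I_\beta\cap J_\beta$, with $\alpha,\beta$ in different bundles. Then $i\perp j$. With positive $\mathbb P_i$-probability the stream begins with a 1-copy of $z$. On that event, by Lemma 2(iii), almost surely no prefix is impossible from $j$. So (b) fails.

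Next put $t=|z|$, and condition on $Y_{1:t}$ being a given 1-copy of $z$. Every $J_K$ has positive mass under $f_t$. Let $Q_K$ be the law of the future given $X_t\in J_K$. These laws are mutually singular, so the whole stream reveals $K$. Hence $\Delta_t=0$ forces $\hat a_t\in J_K$, $Q_K$-almost surely, for every $K$.

If the latency is finite, some event $\{T_t=T,\ \hat a_t\in J_K\}$ has positive $Q_K$-probability. By Lemma 2(iii), the laws $Q_K$ have the same null sets on every finite horizon. So this event also has positive $Q_{K'}$-probability for $K'\ne K$, a contradiction. Thus (a) fails, and so does (c). □

Condition (b) is vacuous when any two states can reach a common state along a common word, since Lemma 1(i) then excludes singular pairs. This is the path-mergeability condition of Travers (2014). It holds for every standard HMM with a positive transition matrix, whatever the emissions.

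The lossless test also applies to conditional random fields (CRFs), where the input is not generated by the model. Consider a linear-chain CRF over a finite alphabet, with positive potentials $\Phi(y)(i,j)$ depending on the current symbol.

**Corollary 2.** *For such a CRF and any loss with finitely many labels, there is an online decoder whose emitted labels, on every input, are optimal for the CRF's infinite-stream marginals. Suppose each input symbol has conditional probability at least $\eta>0$ given the past. Then the latencies have exponential tails, uniformly in $t$, with constants depending only on the CRF, the number of labels and $\eta$.*

*Proof.* Let $\lambda$ be the Perron eigenvalue of $\sum_y\Phi(y)$, and let $R$ be the diagonal matrix formed from a positive right eigenvector. Then $M(y)=\lambda^{-1}R^{-1}\Phi(y)R$ is a model in the sense of Section 2. After adjusting $\mu$, its conditional path law differs from that of the CRF only by a positive terminal vector.

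Positive matrices strictly contract Hilbert's projective metric (Birkhoff, 1957). So on every input, the marginals at position $t$ converge as the horizon grows, and the limit does not depend on the terminal vector. The test with $\delta=0$ is therefore valid on every input.

This model has no singular pairs, so $S$ is coherent. By Lemma 4 there is an $m$ such that every vector is settled by some word of length $m$. Whatever the past, the source produces that word next with probability at least $\eta^m$. Each comparison thus settles with exponential tails. Summing over pairs of labels and over earlier positions completes the proof. □

## 5. Conclusions

For a known finite-state HMM and a finite set of labels, offline accuracy does not require growing latency. A decoder that waits until its decision is certified, and ignores only states of rapidly vanishing probability, has bounded mean latency. Its total expected excess loss over an infinite stream is as small as desired. Two-state examples show that the unbounded maximum latency, the exponential form of the tails, the positive total loss and the logarithmic initial wait are each unavoidable in general. The advantage of adaptive waiting over fixed windows, observed by Narasimhan et al. (2006), can therefore be the difference between a bounded and a linear number of extra errors.

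Our constants come from a compactness argument and are not explicit. Proposition 1 shows that they cannot depend on the transition matrix alone. Good quantitative bounds for particular model classes remain to be found, as do analogous results for decoders that must output a legal path.

## References

Alenlöv, J., & Olsson, J. (2019). Particle-based adaptive-lag online marginal smoothing in general state-space models. *IEEE Transactions on Signal Processing*, *67*. arXiv:1812.10939.

Allahbakhshi, M., Hong, S., & Jung, U. (2015). Structure of transition classes for factor codes on shifts of finite type. *Ergodic Theory and Dynamical Systems*, *35*.

Allahbakhshi, M., & Quas, A. (2013). Class degree and relative maximal entropy. *Transactions of the American Mathematical Society*, *365*.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, *85*.

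Blackwell, D., & Dubins, L. (1962). Merging of opinions with increasing information. *Annals of Mathematical Statistics*, *33*.

Garg, V. K., & Pichkhadze, T. (2019). Online Markov decoding: Lower bounds and near-optimal approximation algorithms. *Advances in Neural Information Processing Systems*. arXiv:1810.07301.

Hayes, J. F., Cover, T. M., & Riera, J. B. (1982). Optimal sequence detection and optimal symbol-by-symbol detection: Similar algorithms. *IEEE Transactions on Communications*, *30*.

Kiefer, S., & Sistla, A. P. (2016). Distinguishing hidden Markov chains. *Proceedings of LICS*. arXiv:1507.02314.

Kleinbock, D., Lindenstrauss, E., & Weiss, B. (2004). On fractal measures and Diophantine approximation. *Selecta Mathematica*, *10*.

Lember, J., & Koloydenko, A. (2010). A constructive proof of the existence of Viterbi processes. *IEEE Transactions on Information Theory*, *56*.

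Lember, J., & Sova, J. (2020). Existence of infinite Viterbi path for pairwise Markov models. *Stochastic Processes and their Applications*, *130*. arXiv:1708.03799.

Lember, J., & Sova, J. (2021). Exponential forgetting of smoothing distributions for pairwise Markov models. *Electronic Journal of Probability*, *26*. arXiv:2103.05474.

Narasimhan, M., Viola, P., & Shilman, M. (2006). Online decoding of Markov models under latency constraints. *Proceedings of the 23rd International Conference on Machine Learning*.

Rabiner, L. (1989). A tutorial on hidden Markov models and selected applications in speech recognition. *Proceedings of the IEEE*, *77*.

Šrámek, R., Brejová, B., & Vinař, T. (2007). On-line Viterbi algorithm and its relationship to random walks. arXiv:0704.0062.

Travers, N. F. (2014). Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. *Stochastic Processes and their Applications*, *124*. arXiv:1211.6181.

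Tzeng, W.-G. (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, *21*.
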